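# A Short Convergence Proof for Recurrent Spectral Approximation of Stable Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Chen and Yau stated that the conditional expectations of a stable nonlinear filtering system can be approximated, uniformly in time, by a finite-dimensional recursion with a linear output. We give a short and self-contained proof. Our recursion stores interpolation weights for a finite window of observations. Approximation errors are therefore never fed back, and neither their propagation nor the normalizing constants have to be estimated. Martingale convergence shows that a finite window suffices. Of the five original assumptions, we use only stability and the mean square bound on the conditional densities.

*Key words:* Nonlinear filtering, Filter stability, Recurrent approximation, Spectral method, Finite memory

## 1 Introduction

A nonlinear filter evolves in an infinite-dimensional space, whereas a recurrent network carries only finitely many numbers from one step to the next. It is natural to ask whether one such recursion can follow the filter for all time.

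On a finite horizon it is enough to store all the observations, as Lo showed [9]. Chen, Tao, Xu and Yau [2] treated finite-dimensional filters. Bishop and Bonilla [1] obtained time-uniform bounds for finite-dimensional filters that contract on average and have stationary observations. The general stable case is Theorem 1 of Sun, Chen and Yau [10], the convergence theorem for their recurrent neural network spectral method. Their argument, the only one known to us, approximates the likelihood, propagates projection errors, controls spatial tails and normalizing constants, and then restarts these estimates using stability.

The proof given here is simpler in two respects.

1. The state of the recursion is an explicit function of the last $K$ observations and always represents a probability density. The error estimate reduces to the uniform continuity of a function of finitely many variables.
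2. Assumptions 2, 3 and 4 of [10], and the first half of its Assumption 5, are not needed. Stability is used for a single pair of initial densities, without a rate or any uniformity.

The system we construct has the form required in [10, (26)–(28)], with an orthonormal basis and the same output functional. Its transition matrix comes from discarding the oldest observation, rather than from orthogonal projection. Section 5 compares the two statements precisely.

The ingredients have precedents. Restarting a filter from a fixed prior on a finite window is used by Kara and Yüksel [6], and with quantized observations in [5]. For stationary inputs, Gonon and Ortega [4] combine conditioning on a finite past with a recursion that stores that past. The use of a stationary two-sided process in filtering goes back at least to Kunita [8]. Lemma 1 is a case of the classical Foguel alternative [3,7], which we prove by Doeblin minorization and Krylov–Bogolyubov averaging.

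Section 2 fixes the model and Section 3 defines the recursion. Section 4 proves the theorem from two lemmas, whose proofs are in Section 6, after the discussion in Section 5. Section 7 concludes.

We write $\|\cdot\|_p$ for the norm of $\mathcal L^p=\mathcal L^p(\mathbb R^d)$, $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal L^2$, and $\mathscr B_L$ for the closed ball of radius $L$ in $\mathbb R^{d_1}$. A *density* always means a probability density on $\mathbb R^d$.

## 2 Preliminaries

The filtering system of [10] is

$$
x_{k+1}=\varphi(x_k)+\Gamma(x_k)v_k,\qquad y_{k+1}=h(x_{k+1})+w_{k+1},\qquad k\ge1. \tag{1}
$$

Here $x_k\in\mathbb R^d$, $y_k\in\mathbb R^{d_1}$, $y_1=0$, and $x_1$ has density $\pi_1$. The coefficients are smooth. The noises $v_k\sim N(0,Q)$ and $w_k\sim N(0,R)$ are independent of each other and of $x_1$.

As in [10], $R$ is invertible and the state has a transition density $p(x|z)$. Thus $\Gamma(z)Q\Gamma(z)^\top$ is invertible on an open set $U$ of full measure (usually all of $\mathbb R^d$), and $p$ is continuous and strictly positive on $\mathbb R^d\times U$. Put

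$$
\mathcal Fu(x)=\int p(x|z)u(z)\,dz,\qquad q_y(x)=e^{-\frac12(y-h(x))^\top R^{-1}(y-h(x))}.
$$

The density of $x_k$ is $m_k=\mathcal F^{k-1}\pi_1$. For a density $\mu$ and a possibly empty string $s=(s_1,\dots,s_n)$ of points of $\mathbb R^{d_1}$, let

$$
\Pi^\mu(s)=\frac{q_{s_n}\mathcal F\cdots q_{s_1}\mathcal F\mu}{\|q_{s_n}\mathcal F\cdots q_{s_1}\mathcal F\mu\|_1},\qquad \Pi=\Pi^{\pi_1}. \tag{2}
$$

The filter started from $\mu$ is $\pi_k^\mu=\Pi^\mu(y_2,\dots,y_k)$. By Bayes' formula, $\pi_k=\Pi(y_2,\dots,y_k)$ is the conditional density of $x_k$ given $\mathcal Y_k=\sigma(y_1,\dots,y_k)$.

We wish to approximate $\hat f_k=\mathbb E[f(x_k)|\mathcal Y_k]=\langle f,\pi_k\rangle$ by the output of a system of the form [10, (27)–(28)]:

$$
a(k+1)=\frac{\Psi(y_{k+1})a(k)}{H^\top\Psi(y_{k+1})a(k)},\qquad \beta(a(k))=F^\top a(k). \tag{3}
$$

Here $\Psi$ is a continuous $N_1\times N_1$ matrix function. For an orthonormal family $\psi_1,\dots,\psi_{N_1}$ in $\mathcal L^1\cap\mathcal L^2$, the remaining data satisfy

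$$
H_i=\int\psi_i\,dx,\qquad F_i=\langle f,\psi_i\rangle,\qquad \sum_i a_i(1)\psi_i=\pi_1. \tag{4}
$$

## 3 The Finite-Window Recursion

Fix an integer $K\ge1$ and numbers $L,r>0$. Let $Y_k^K$ be the string consisting of the last $\min(K,k-1)$ entries of $(y_2,\dots,y_k)$.

### 3.1 Storing the Recent Observations

Choose a finite $r/2$-net $\mathcal C\subset\mathscr B_L$, and let $\bar y$ denote the point of $\mathscr B_L$ nearest to $y$. The functions

$$
\alpha_c(y)=\frac{(r-|\bar y-c|)^+}{\sum_{c'\in\mathcal C}(r-|\bar y-c'|)^+},\qquad c\in\mathcal C,
$$

are continuous and nonnegative, and their sum is one.

Let $W$ be the finite set of strings of at most $K$ points of $\mathcal C$, and let $(e_\sigma)_{\sigma\in W}$ be the standard basis of $\mathbb R^W$. Write $\sigma*c$ for the string obtained by appending $c$ to $\sigma$ and, if the length then exceeds $K$, deleting the first entry. Define

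$$
A(y)e_\sigma=\sum_{c\in\mathcal C}\alpha_c(y)e_{\sigma*c},\qquad b(1)=e_\varnothing,\qquad b(k+1)=A(y_{k+1})b(k). \tag{5}
$$

Each $b(k)$ is a probability vector. By induction on $k$, if $b_\sigma(k)>0$, then $\sigma$ has the same length as $Y_k^K$, and $\alpha_{\sigma_j}((Y_k^K)_j)>0$ for every $j$. In particular:

**(S)** *If all entries of $Y_k^K$ lie in $\mathscr B_L$ and $b_\sigma(k)>0$, then $\sigma$ is entrywise within $r$ of $Y_k^K$.*

### 3.2 Passing to an Orthonormal Basis

Given densities $u_\sigma\in\mathcal L^2$, $\sigma\in W$, with $u_\varnothing=\pi_1$, set

$$
\rho_k=\sum_{\sigma\in W}b_\sigma(k)u_\sigma. \tag{6}
$$

Suppose first that the $u_\sigma$ are linearly independent. Take an orthonormal basis $(\psi_i)$ of their span, and let $S$ convert coordinates in $(u_\sigma)$ into coordinates in $(\psi_i)$. Then $a(k)=Sb(k)$ and $\Psi(y)=SA(y)S^{-1}$ satisfy (3)–(4). Indeed, the denominator in (3) equals $\int\rho_{k+1}\,dx=1$. The output is $\langle f,\rho_k\rangle$.

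In general, take linearly independent densities $\chi_\sigma\in\mathcal L^2$ with $\chi_\varnothing=\pi_1$. The Gram determinant of the densities $(1-t)u_\sigma+t\chi_\sigma$ is a polynomial in $t$ that is nonzero at $t=1$. Hence they are independent for all small $t>0$. Using them in (6) changes every $\rho_k$ by at most $t\max_\sigma\|u_\sigma-\chi_\sigma\|_2$ in $\mathcal L^2$.

Thus $\langle f,\rho_k\rangle$ is always the output of a system (3)–(4), up to an arbitrarily small error that is uniform in time and in the observations.

## 4 Convergence Analysis

We use the following two hypotheses, which are (16) and (33) of [10].

**Assumption 1.** *For any two densities $\mu,\nu\in\mathcal L^2$, $\ \lim_{k\to\infty}\mathbb E\|\pi_k^\mu-\pi_k^\nu\|_2=0$.*

**Assumption 2.** *There is $M\ge1$ such that $\mathbb E\|\pi_k\|_2^2\le M^2$ for all $k\ge1$.*

**Theorem 1.** *Under Assumptions 1 and 2, for every $f\in\mathcal L^2$ and every $\epsilon>0$ there is a finite-dimensional system (3)–(4) such that*

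$$
\mathbb E\big|\mathbb E[f(x_k)|\mathcal Y_k]-\beta(a(k))\big|<\epsilon\qquad\text{for all }k\ge1.
$$

By scaling, we assume from now on that $\|f\|_2\le1$. Since $m_k=\mathbb E\pi_k$, Assumption 2 gives

$$
\|m_k\|_2\le M,\qquad \mathbb E|\hat f_k|^2\le M^2. \tag{7}
$$

Define $g(s)=\langle f,\Pi(s)\rangle$, so that $\hat f_k=g(y_2,\dots,y_k)$. Because $0<q_y\le1$, the numerator of $\Pi(s)$ has positive integral and is bounded by $m_{n+1}\in\mathcal L^1\cap\mathcal L^2$. Hence $\Pi(s)\in\mathcal L^2$, and by dominated convergence $g$ is continuous on the strings of each fixed length.

### 4.1 Reduction to a finite window

The first lemma says that the state either escapes or has an equilibrium. In the first case $\hat f_k$ tends to zero. In the other case, the second lemma shows that a finite window suffices.

**Lemma 1.** *Under Assumption 2, at least one of the following holds:*

*(a) $\mathbb E|f(x_k)|\to0$;*

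*(b) there is a density $\lambda\in\mathcal L^2$ with $\mathcal F\lambda=\lambda$.*

**Lemma 2.** *Under Assumptions 1 and 2, in case (b), for every $\delta>0$,*

$$
\lim_{K\to\infty}\sup_{k\ge1}P\big(|\hat f_k-g(Y_k^K)|>\delta\big)=0,\qquad 
\lim_{L\to\infty}\sup_{k\ge1}P(|y_k|>L)=0. \tag{8}
$$

### 4.2 The estimate for all times

*Proof of Theorem 1.* Fix $0<\delta<1/(2M)$.

**Step 1: the window.** In case (a), choose $K$ so that $\mathbb E|\hat f_k|\le\delta$ for $k>K$, and put $T=\{1,\dots,K\}$. For $k\in T$ we have $g(Y_k^K)=\hat f_k$. Otherwise we are in case (b). Choose $K$ so that the first supremum in (8) is at most $\delta^2$, and put $T=\{1,2,\dots\}$.

Next choose $L$ so that, for each $k\in T$, the probability that $Y_k^K$ has an entry outside $\mathscr B_L$ is at most $\delta^2$. This is possible because $T$ is finite in case (a), and by (8) in case (b). Let $G_k$ be the event that all entries of $Y_k^K$ lie in $\mathscr B_L$ and

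$$
|\hat f_k-g(Y_k^K)|\le\delta,\qquad |\hat f_k|\le1/\delta .
$$

By (7) and Chebyshev's inequality,

$$
P(G_k^c)\le2\delta^2+M^2\delta^2\le4M^2\delta^2,\qquad k\in T. \tag{9}
$$

**Step 2: the densities.** By uniform continuity, choose $r$ so that $|g(s)-g(s')|\le\delta$ whenever $s,s'\in\mathscr B_L^{\,n}$, $n\le K$, are entrywise within $r$. Let $\chi$ be the uniform density on a ball of volume $\delta^{-2}$, so that $\|\chi\|_2=\delta$. Apply Section 3 with

$$
u_\sigma=\begin{cases}\chi,&\text{if }|g(\sigma)|>2/\delta,\text{ or if (a) holds and }\sigma\text{ has length }K,\\ \Pi(\sigma),&\text{otherwise.}\end{cases}
$$

Then $|\langle f,\rho_k\rangle|\le2/\delta$ always. Also $u_\varnothing=\pi_1$, since $|g(\varnothing)|\le M<2/\delta$.

**Step 3: the error.** Let $k\in T$. On $G_k$, property (S) shows that every $\sigma$ with $b_\sigma(k)>0$ satisfies $|g(\sigma)-\hat f_k|\le2\delta$. Such a string has $|g(\sigma)|\le2/\delta$, and in case (a) its length is $k-1<K$. Thus $\langle f,u_\sigma\rangle=g(\sigma)$, and averaging over $\sigma$ gives $|\hat f_k-\langle f,\rho_k\rangle|\le2\delta$ on $G_k$. By (7), (9) and the Cauchy–Schwarz inequality,

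$$
\mathbb E|\hat f_k-\langle f,\rho_k\rangle|\le2\delta+M\,P(G_k^c)^{1/2}+\frac2\delta P(G_k^c)\le12M^2\delta .
$$

If $k\notin T$, we are in case (a) and $\rho_k=\chi$, so the expected error is at most $2\delta$. Taking $12M^2\delta<\epsilon$ and applying Section 3.2 completes the proof. □

## 5 Discussion

**Relation to the original statement.** The hypotheses of Theorem 1 are a subset of those of [10, Theorem 1]. The test functions, the error criterion, the infinite horizon and the form (3)–(4) are the same.

One of the hypotheses we omit, [10, (32)], asks that $P(\sup_k|y_k|\ge L)\to0$ as $L\to\infty$. No system (1) satisfies it. Given the states, the observations $y_k$, $k\ge2$, are independent Gaussian vectors with covariance $R$. Each lies in $\mathscr B_L$ with probability at most some $c_L<1$ that does not depend on its mean. Hence $\sup_k|y_k|=\infty$ almost surely.

The printed theorem therefore holds vacuously, even if $\Psi$ is required to be the particular projection matrix of [10, (20)]. Our proof makes no use of this fact. It establishes the existence statement with (32) removed, for the matrix obtained from (5). We make no claim about the projection matrix once (32) is removed.

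**The remaining hypotheses can be met.** Take $\pi_1\in\mathcal L^2$, $\Gamma=I$, $Q$ positive definite, $h$ linear, and $|\varphi(x)|\le c|x|+c'$ with $c<1$. For $k\ge2$, every $\pi_k^\mu$ is a mixture of Gaussians with one fixed covariance, so it is bounded by a constant $C$. This gives Assumption 2, and also

$$
\|\pi_k^\mu-\pi_k^\nu\|_2^2\le C\|\pi_k^\mu-\pi_k^\nu\|_1 .
$$

Van Handel [11] proved that this $\mathcal L^1$ distance tends to zero almost surely, for all priors, whenever the state is aperiodic and positive Harris recurrent and the observation density is strictly positive. These conditions hold here, so Assumption 1 follows by bounded convergence.

**The role of the lemmas.** The argument in [10] applies stability with one forgetting time for all priors and all starting times, which is more than Assumption 1 states. With that stronger hypothesis, the first limit in (8) is immediate on comparing the priors $\pi_{k-K}$ and $\pi_1$. If the observations are also tight, Sections 3 and 4.2 are then the entire proof. The two lemmas are needed only to avoid these extra hypotheses.

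## 6 Detailed Proofs of the Lemmas

### 6.1 Proof of Lemma 1

Suppose that (a) fails. Bounded functions with compact support in $U$ are dense in $\mathcal L^2$. By (7), there is therefore a compact set $B\subset U$ for which the functional

$$
\ell(\mu)=\limsup_{k\to\infty}\int_B\mathcal F^k\mu\,dx
$$

is positive at $\pi_1$. On densities, $\ell$ is convex and $1$-Lipschitz for $\|\cdot\|_1$, and $\ell(\mathcal F\mu)=\ell(\mu)$. Let $\theta\in(0,1]$ be its supremum over all densities.

**Step 1: $\ell(\nu)=\theta$ for every density $\nu$.** By continuity we may assume that $\nu$ is bounded with compact support. Then $p(\cdot|z)\ge c\nu$ for all $z\in B$, for some $c\in(0,1]$. If $\ell(\mu)>\theta/2$, there is $k$ with $\int_B\mathcal F^k\mu\ge\theta/2$. Hence $\mathcal F^{k+1}\mu\ge t\nu$, where $t=c\theta/2$. Writing $\mathcal F^{k+1}\mu=t\nu+(1-t)\mu'$ with $\mu'$ a density, we obtain

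$$
\ell(\mu)\le t\,\ell(\nu)+(1-t)\theta .
$$

Letting $\ell(\mu)$ tend to $\theta$ gives $\ell(\nu)=\theta$.

**Step 2: averaging.** Apply Step 1 to $(m_1+\dots+m_n)/n$. We obtain $k_n$ such that

$$
\lambda_n=\frac1n\sum_{j=1}^n m_{k_n+j}
$$

satisfies $\int_B\lambda_n\ge\theta/2$. Moreover $\|\lambda_n\|_2\le M$ and $\|\mathcal F\lambda_n-\lambda_n\|_1\le2/n$. Along a subsequence, $\lambda_n$ converges weakly in $\mathcal L^2$ to some $\lambda\ge0$ with $\theta/2\le\int\lambda\le1$. For bounded Borel sets $D$ and $D'$,

$$
\int_D\mathcal F(1_{D'}\lambda)=\lim_n\int_D\mathcal F(1_{D'}\lambda_n)\le\lim_n\int_D\mathcal F\lambda_n=\int_D\lambda .
$$

The first equality holds because $z\mapsto1_{D'}(z)\int_Dp(x|z)\,dx$ belongs to $\mathcal L^2$. Letting $D'$ increase to $\mathbb R^d$ gives $\mathcal F\lambda\le\lambda$. The two sides have the same finite integral, so they are equal. Normalizing $\lambda$ gives (b). □

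### 6.2 Proof of Lemma 2

Let $\bar P$ be the law of the stationary process $(x_k,y_k)_{k\in\mathbb Z}$ that follows (1) with $x_k\sim\lambda$. Under both $P$ and $\bar P$, the state $x_2$ has a strictly positive density, and the conditional law of $(y_k)_{k\ge2}$ given $x_2$ is the same. The two laws of $(y_k)_{k\ge2}$ are therefore mutually absolutely continuous. Consequently, for any events $E_n$ determined by this sequence,

$$
P(E_n)\to0\iff\bar P(E_n)\to0. \tag{10}
$$

Since $\bar P(|y_k|>L)$ does not depend on $k$, this gives the second limit in (8).

Under $\bar P$, put

$$
Z_n=g(y_{1-n},\dots,y_0),\qquad \bar Z_n=\bar{\mathbb E}[f(x_0)\mid y_{1-n},\dots,y_0].
$$

The variable $f(x_0)$ is integrable because $f,\lambda\in\mathcal L^2$. By Lévy's martingale convergence theorem, $\bar Z_n$ converges almost surely.

Shifting time by $n+1$ turns $Z_n-\bar Z_n$ into $\langle f,\pi_{n+1}-\pi_{n+1}^\lambda\rangle$. This tends to zero in $P$-probability by Assumption 1, and hence in $\bar P$-probability by (10). Thus $Z_n$ converges in $\bar P$-probability, and so

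$$
\lim_{K\to\infty}\sup_{n\ge K}\bar P(|Z_n-Z_K|>\delta)=0 .
$$

Shifting time by $k=n+1$ turns $Z_n-Z_K$ into $g(y_2,\dots,y_k)-g(Y_k^K)$. By (10), the first limit in (8) holds with the supremum taken over $k>K$. For $k\le K$ the difference is zero. □

## 7 Conclusion

Time-uniform approximation of a stable filter by a system of the form (3) follows from two facts: a finite window of observations almost determines the estimate, and a stochastic matrix can store that window. The argument is qualitative. It gives the dimension $N_1=1+|\mathcal C|+\dots+|\mathcal C|^K$, but no bound on $K$ or $|\mathcal C|$ in terms of $\epsilon$.
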